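# Testing Lexicographic Preference Models and Their Variants Without Inferring Them

Claude

*Autonomous unpublished manuscript*

Whether a consumer uses a lexicographic rule is usually decided by estimating the best-fitting rule. This paper shows that the question can be settled with far fewer paired comparisons than estimation requires. A test draws pairs of products from an arbitrary, unknown distribution, and may ask follow-up questions about any pairs. It must reject a model if every rule in the model mispredicts at least a fraction ε of the drawn pairs. For m attributes with a bounded number of levels, and answers without response error, the paper proves that: (i) the standard, satisficing, binary, and binary-satisficing lexicographic models can each be tested with O(√m log⁶m/ε) questions, with no assumption about the consumer; (ii) order √m questions are necessary; (iii) if the consumer has any utility function, the standard model can be tested with a number of questions polynomial in log m and 1/ε; and (iv) if the utility function is linear in part worths, O((log m)/ε) questions suffice for all four models, and O(1/ε) suffice for the standard model over two-level attributes.

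*Key words:* lexicographic preferences; noncompensatory models; adaptive conjoint analysis; revealed preference; distribution-free property testing

## 1. Introduction

A traveler who always takes a nonstop flight if there is one, looks at the fare only to break ties, and looks at the airline only if fares are also tied, uses a lexicographic rule. No discount will sell this traveler a connecting flight. A traveler who makes trade-offs can be won by a large enough discount. A firm therefore has reason to ask which kind of consumer it faces.

Kohli and Jedidi (2007) describe four lexicographic models, each nested in the linear part-worths model. They estimate all five for each subject and compare the fits. About two-thirds of their subjects are assigned a lexicographic model, and Yee et al. (2007) report a similar share. Related work concerns the difficulty of the estimation step (Schmitt and Martignon 2006) and better algorithms for it (Kohli et al. 2019).

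This approach finds out whether a consumer has an attribute ordering by finding the ordering. With m attributes, identifying the ordering takes at least log₂ m! binary answers. A second approach checks necessary conditions, such as the axioms of Fishburn (1975) or the absence of attribute integration (Birnbaum and LaCroix 2008), on selected pairs. A failure refutes the model, but a pass gives no bound on how badly the model fits the choices that arise in a market.

The present paper asks how many questions are needed to obtain such a bound. It uses adaptive questions, one of the research directions named by Kohli and Jedidi. Table 1 summarizes the answers. The main result is the last row, which determines the dependence on m up to logarithmic factors.

**Table 1. Cost of Testing, for a Bounded Number of Levels per Attribute**

| Assumption about the consumer | Model tested | Draws and questions | Theorem |
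|---|---|---|---|
| Linear utility | Standard, two levels | O(1/ε) | 1 |
| Linear utility | All four | O((log m)/ε) | 2 |
| Any utility function | Standard | Polynomial in log m and 1/ε | 3 |
| None | All four | O(√m log⁶m/ε), and Ω(√m) for ε ≤ 1/3 | 4, 5 |

The framework is distribution-free property testing (Goldreich et al. 1998, Halevy and Kushilevitz 2007). The closest work is by Chen et al. (2024). Ignoring logarithms, they show that order √n queries are necessary and sufficient to test whether comparisons between *pairs* of n items follow a linear order. For decision lists, in which one observation can involve any number of items, their bounds are √n and n^{11/12}.

A comparison of two products also involves any number of attributes. We show that, for paired comparisons, the exponent is nevertheless 1/2. To our knowledge, no test with sublinear cost was known for lexicographic preferences under arbitrary distributions. We borrow from Chen et al. the use of a coarse random partition followed by a search for local cycles. Collision arguments of the kind we use also appear in Dolev and Ron (2011). The new ingredient is a counting argument: the harder a misplaced attribute is to extract from a comparison, the more intransitive triples it must belong to.

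*Organization of the Paper.* Section 2 defines the models and tests. Section 3 describes a four-question test. Section 4 reduces all four models to one ordering problem, and treats consumers who have utility functions. Section 5 treats unrestricted consumers. Proofs appear in the appendix.

## 2. Models and Tests

There are m ≥ 2 attributes. Each has between 2 and L levels, numbered 1, 2, …. A profile specifies one level of each attribute. A consumer is a function f, where f(x,y) is 1 if profile x is preferred to y, −1 if y is preferred to x, and 0 for indifference. We assume only that f(y,x) = −f(x,y).

The consumer *has a utility function* if f(x,y) = sign(u(x) − u(y)) for some u. The consumer is *linear* if one can take u(x) = Σᵢ wᵢ(xᵢ).

*The Four Models.* The levels of each attribute are grouped into classes, numbered from best to worst. An attribute is *active* in a pair of profiles if its two levels lie in different classes. If no attribute is active, the rule is indifferent.

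- A *satisficing* rule orders the attributes. The first active attribute decides, in favor of the better class.
- A *binary-satisficing* rule places the classes of all attributes in one order, consistent with their numbering within each attribute. The first class possessed by exactly one of the profiles decides, in favor of that profile.
- *Standard* and *binary* rules are the respective special cases in which every class has one level.

*Tests.* Let D be an unknown distribution over pairs of profiles, describing the comparisons that matter in a market. The distance of the consumer from a model 𝓜 is

$$d=\min_{g\in\mathcal M}\ \Pr_{(x,y)\sim D}\,[f(x,y)\ne g(x,y)].$$

Without indifference, 1 − 2d is Kendall's tau for the best-fitting rule.

A test may draw pairs from D and may ask for f at any pair of profiles. Its *cost* is the number of draws and questions. For a given 0 < ε < 1 and every D, it must never reject a consumer in 𝓜, and must reject with probability at least 2/3 if d ≥ ε. Either verdict is allowed for other consumers. Thus, rejection proves that the consumer departs from the model somewhere, and acceptance is evidence that some rule in the model fits the market well.

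The theorems assume that answers contain no error. If each answer is independently correct with probability at least 2/3, a test of cost Q can be run by repeating each question O(log Q) times. It then has a small probability of false rejection.

## 3. A Test with Four Questions

Suppose each attribute has two levels. Draw (x,y) from D, and choose two independent, uniformly random sets of attributes, A and B. Ask about (x,y). Then ask about the three pairs obtained by exchanging the levels of x and y on A, on B, and on the symmetric difference of A and B. We call these four questions a *tetrad*. It *fails* if x ≠ y and the product of the four answers is not 1.

A standard rule never fails. The same attribute decides all four questions, and its levels are exchanged in an even number of them.

**THEOREM 1.** *Let each attribute have two levels, let the consumer be linear, and let d be the distance from the standard model. The probability ρ that a tetrad fails is at least d/3. Hence ⌈4/ε⌉ tetrads form a test, for any m. If exchanging the two levels of an attribute between x and y always leaves D unchanged, then also ρ ≤ 4d.*

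For example, suppose x has an advantage of 5 on brand, and y has advantages of 4 on price and 3 on memory. The consumer chooses y. If we exchange price, memory, or both, the consumer chooses the first profile. The answers are −1, 1, 1, 1, and the tetrad fails.

The inequalities can be averaged over a population of linear consumers with arbitrary heterogeneity. One tetrad per respondent then bounds the population's mean distance from the standard model. The tetrad adapts the linearity test of Blum et al. (1993).

## 4. Reduction to an Ordering Problem

The following definitions apply to any consumer. They are evaluated only when needed.

*Classes and Steps.* For attribute i, compare all profiles that have level 1 on every other attribute. If the answers form a weak order, use its classes. Otherwise, use single-level classes in numerical order. When testing the standard or binary model, split tied levels in numerical order.

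If attribute i has rᵢ classes, its *steps* are the pairs (i,c) with 1 ≤ c < rᵢ. The *canonical levels* of (i,c) are the lowest-numbered levels of classes c and c + 1. In the standard and satisficing models, the *companions* of (i,c) are all steps of attribute i. In the two binary models, they are the steps (i,c′) with c′ ≤ c.

*Lists.* A *list* is a set of entries, each giving an ordered pair of distinct levels for a different attribute. It defines a question in which the first levels are compared with the second, and all other attributes have level 1. An active entry *holds* the step (i,c), where c is the better of its two classes. An inactive entry is *blank*.

*The Selector.* To compute σ(S) for a list S, split S into halves by attribute number. Ask the question S, and ask it again with the entries in the second half reversed. Keep the first half if the answers agree, and the second half otherwise. Repeat until one entry remains, and return its step. If that entry is blank, or S is empty, return ⊥. This takes O(L² + log m) questions.

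*The Tournament.* Let U = {1,…,m} × {1,…,L}. We orient each pair of distinct members of U by an arrow →. Within an attribute, steps are ordered by c. Between steps of different attributes, the arrow leaves the one that σ selects from the two-entry list of their canonical levels. Members of U that are not steps come last, in a fixed order.

*Generating a List.* Draw (x,y) from D, form the list of attributes on which the profiles differ, and let s be the selected value.

1. Raise a flag unless f(x,y) favors the better class on the attribute of s, or f(x,y) = 0 in the case s = ⊥.
2. If s is a step, choose one of its companions uniformly. Replace the entry of s by the canonical levels of the companion. Raise a flag unless σ selects the companion from the new list.
3. Output the resulting list.

A *ranking* is a linear order on a subset of U. It *explains* a list S if σ(S) is the first ranked element held by S, or if σ(S) = ⊥ and S holds no ranked element. We say that → and σ are *coherent* if → is a linear order and σ always returns the first element held by a list, returning ⊥ only if there is none.

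**LEMMA 1.** *Consider any of the four models. If the consumer belongs to the model, then no flag is raised, and → and σ are coherent. If d ≥ ε, then for every ranking, a generated list is flagged or unexplained with probability at least ε/L.*

For a linear consumer, the part worths supply a natural ranking, and one more question checks it.

**THEOREM 2.** *If the consumer is linear, each of the four models has a test of cost O(L(L² + log m)/ε).*

A general utility function supplies no such ranking, because the importance of an attribute can depend on all the others. Even so, the cost remains polylogarithmic in m.

**THEOREM 3.** *If the consumer has a utility function, the standard model has a test whose cost is polynomial in L, log m, and 1/ε.*

## 5. Unrestricted Preferences

Some plausible rivals to lexicographic rules are intransitive (Tversky 1969). We now make no assumption about the consumer.

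**THEOREM 4.** *Each of the four models has a test, valid for every consumer, of cost*

$$O\!\left(L^{3/2}(L^2+\log m)\,\sqrt m\,\log^5(mL)\,/\,\varepsilon\right).$$

The theorem follows from a result that does not mention attributes. Let U be a set of N ≥ 2 elements with a tournament →. Consider any distribution over lists with at most N entries. Each entry is blank or holds an element of U, and no element appears twice in a list. On each sublist, σ returns one of its elements or ⊥. An *operation* draws a list, evaluates σ, or consults one arrow. Once σ has returned an element, we can look for it in any list without cost.

**PROPOSITION 1.** *For 0 < δ < 1, there is a procedure using O(√N log⁵N/δ) operations that never rejects if → and σ are coherent. It rejects with probability at least 2/3 if every ranking leaves a random list unexplained with probability at least δ.*

In particular, let U be a set of products, the lists be menus, σ be a consumer's choice function, and → record choices from pairs. The proposition then tests whether the consumer maximizes a strict ordering, under any distribution over menus of any size.

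To describe the procedure, let T = ⌈log₂ 2N⌉ and a = ⌈C√N ln N/δ⌉, where C is a large constant. To *thin* a list at scale t is to keep each entry independently with probability 2^{−t}. We call σ(S) the *winner* of S. A *probe* draws a list S, thins it to A at a uniformly chosen scale in {0,…,T}, and returns (σ(S), σ(A)).

*Partition step.* Start with U as one cell. Repeat the following a times. With equal probabilities, let v be a uniform element of U or the second component of a probe. Unless v is ⊥ or already a pivot, make it a pivot and replace its cell by three consecutive cells: the members z with z → v, then {v}, then the members z with v → z. Cells are never enumerated. An element is located by following the splits.

Write v ⇒ w if v is in an earlier cell than w, or if they share a cell and v → w. Regard ⊥ as lying after all cells. For s ⇒ j, define

$$B(s,j)=\{s\}\cup\{z: s\Rightarrow z\Rightarrow j\}.$$

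*Pairing step.* Draw a lists, and separately obtain the winners of a further a lists. Consider each list S in the first group, with winner s, and each winner j ≠ s from the second group that S holds.

- If j is in an earlier cell than s, reject.
- If they share a cell and j ⇒ s, reject.
- If they share a cell and s ⇒ j, then for each t = 1,…,T, thin S to A at scale t and compute e = σ(A ∪ j). Reject unless either e = j, or e = σ(A∖j) and e ∈ B(s,j).

Here A ∪ j and A∖j denote A with the entry of j added and removed.

*Triangle step.* Draw a probes (s,e) and a uniform elements z. Reject if s ⇒ e ⇒ z ⇒ s for some probe and some z. Such a triangle lies within one cell, so only triples within a cell need to be checked.

The idea is as follows. Suppose an element j is misplaced relative to the winner s of a list. If j first tends to win at scale t, then a thinning at that scale reveals it with probability of order 2^{−t}. But order 2^t elements must then lie between s and j, and a count of wins produces at least as many triangles through s and j. The two factors cancel at every scale.

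The square root cannot be improved, even if false rejections are allowed.

**THEOREM 5.** *Let each attribute have two levels, and consider any of the four models. Suppose that, for every D, a procedure accepts each standard lexicographic consumer with probability at least 2/3, and rejects each consumer with d ≥ 1/3 with probability at least 2/3. Then its worst-case cost is Ω(√m).*

## 6. Conclusion

The cost of testing a lexicographic model depends on the alternatives that the researcher is willing to entertain. Against the linear model, it grows at most logarithmically with the number of attributes. Against all possible behavior, it grows as the square root, up to logarithmic factors. For the standard model, Theorems 3 and 5 together show that polynomial growth arises only because the consumer may lack a utility function.

The tests in Theorems 1 and 2 are simple enough for a survey. Theorems 3 and 4 establish rates of growth, and we have not tried to make their constants practical.

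One question for future research is whether Theorem 3 extends to the three variants. A second concerns response errors that persist when a question is repeated. A third concerns accept-or-reject answers about single profiles. These lead to decision lists, for which exchanging levels is unavailable, and our results do not close the gap left by Chen et al. (2024).

## Appendix. Theorems and Proofs

### Proof of Theorem 1

Let g order the attributes by decreasing |wᵢ(1) − wᵢ(2)| and prefer the level with the larger part worth, breaking ties arbitrarily. It suffices to show that a pair with f(x,y) ≠ g(x,y) fails with probability at least 1/3. This is immediate if f(x,y) = 0. By symmetry, assume f(x,y) = 1.

For the attributes on which x and y differ, put vᵢ = wᵢ(xᵢ) − wᵢ(yᵢ). For a sign vector ξ, put h(ξ) = sign Σᵢ vᵢξᵢ. If k is the attribute used by g, then |vₖ| is maximal and vₖ < 0.

Let ĥ(J) = E[h(ξ)∏_{i∈J} ξᵢ] for uniform ξ, and write ĥ({k}) = −θ, where θ ≥ 0. We use three observations.

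(1) The function h is odd, so ĥ(∅) = 0.

(2) The difference of h in coordinate i has constant sign, so |ĥ(J)| ≤ |ĥ({i})| whenever i ∈ J.

(3) We have |ĥ({i})| ≤ θ. To see this, change signs so that all coefficients are nonnegative, and pair each ξ with the vector obtained by exchanging ξᵢ and ξₖ. This gives E[h(ξ)(ξₖ − ξᵢ)] ≥ 0.

The product of the four answers is h(ξ)h(ζ)h(ξζ), with ξ and ζ independent and uniform. Expanding as in Bellare et al. (1996), and using Σ_J ĥ(J)² ≤ 1, its expectation is

$$\sum_J\hat h(J)^3\le-\theta^3+\theta(1-\theta^2)\le\frac{2}{3\sqrt6}<\frac13 .$$

The product therefore equals 1 with probability at most 2/3. Thus ρ ≥ d/3, and ⌈4/ε⌉ tetrads suffice because e^{−4/3} < 1/3.

Under the exchange condition, each of the four pairs has distribution D. A tetrad can fail only if f disagrees with the best rule on one of them. Hence ρ ≤ 4d. □

### Proof of Lemma 1

Suppose f belongs to the model. The computed classes are then its true classes. Order the steps by attribute importance and then by c, or, in the binary models, by the position of class c. Every question is decided by the entry holding the first step. Reversing half of a list changes the answer exactly when that entry is in the reversed half. This proves coherence. Replacing the first step by a companion leaves it first, so no flag is raised.

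Now suppose d ≥ ε, and fix a ranking. Let pos(s) be the position of step s, or ∞ if s is unranked. Let pos*(s) be the largest value of pos among the companions of s. Then pos* ≥ pos. Within an attribute, pos* is nondecreasing in c, and it is constant in the standard and satisficing models.

Construct a rule g as follows. In the satisficing and binary-satisficing models, merge classes c and c + 1 of attribute i whenever pos*(i,c) = ∞. This merges a final segment of its classes. Order the remaining steps by pos*, breaking ties by attribute number and then by c. In the standard and satisficing models, this orders the attributes. In the binary models, identify step (i,c) with class c, and append the worst classes. In each case, g belongs to the model.

Suppose a pair (x,y) gives an unflagged, explained list for every choice of companion. We show that g(x,y) = f(x,y).

If s = ⊥, then f(x,y) = 0 and the list holds no ranked step. In the two satisficing models, no attribute is active under g. In the other two models, no entry can be blank, so x = y. In either case, g(x,y) = 0.

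If s is a step, each of its companions is ranked and precedes every ranked step in the other entries. Thus pos*(s) < pos(s′) ≤ pos*(s′) for every other step s′ in the list. The attribute of s therefore decides under g. It agrees with f because no flag was raised.

Because g and f disagree with probability at least ε, and a step has fewer than L companions, the lemma follows. □

### Proof of Theorem 2

In each round, generate a list and reject if it is flagged. Reverse each entry other than the winner's independently with probability 1/2, and ask the resulting question. Reject unless the answer favors the better level in the winner's entry, or is 0 when the winner is ⊥. A consumer in the model always passes.

Define the *gap* of a step as the nonnegative difference between the part worths of its canonical levels. Rank all steps by decreasing gap. In any entry, the absolute part-worth difference is at least the gap of the step it holds.

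Consider an unflagged list that this ranking does not explain. Suppose first that its winner is a step. The winner's entry is canonical, so another entry has an absolute difference at least as large. With probability at least 1/2, that entry is oriented to offset the winner. Independently, with probability at least 1/2, the sum of the remaining entries does not favor the winner. The round therefore rejects with probability at least 1/4.

Suppose instead that the winner is ⊥. Then the model is one of the two satisficing models and some entry is active. That entry has a nonzero difference, so the answer is nonzero with probability at least 1/2.

By Lemma 1, a round rejects with probability at least ε/(4L). Hence O(L/ε) rounds suffice. □

### Proof of Theorem 3

For each attribute, call the better of levels 1 and 2 in the computed order *good*, and the other *bad*.

In each round, draw (x,y), skipping it if x = y. Let S be the set of attributes on which they differ, and let k be the attribute selected by σ. Reject unless f(x,y) follows the computed order on k. Next, draw z uniformly from {1,2}^m, and obtain z′ by redrawing the coordinates in S. Make zₖ good and z′ₖ bad. Reject unless f(z,z′) = 1. A standard rule always passes.

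Put M = ⌈16m ln m/ε⌉, G = C′(ln M)²/ε, and α = 1/(4G⁵), where C′ is a large constant. Call a pair with x ≠ y *sound* if it passes the first check and fails the second with probability less than α². Call it *unsound* otherwise. We show that d ≥ ε forces the unsound pairs to have probability at least ε/2. Then O(1/(εα²)) rounds suffice. Suppose, to the contrary, that they have smaller probability.

*A short cycle.* Every attribute order must fail to put k first in S on sound pairs of total probability at least ε/2. Draw M pairs conditionally on being sound. By the Chernoff bound, a given order fails on fewer than εM/4 of them with probability at most e^{−εM/16} < 1/m!. We can therefore fix M sound pairs on which every order fails at least εM/4 times.

Form a digraph on these pairs, with an arc from (k,S) to (k′,S′) if k′ ∈ S∖{k}. Any set of vertices inducing no cycle is satisfied by a single attribute order. So at least εM/4 vertices are needed to meet all cycles.

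Seymour (1995) proves that if nonnegative vertex weights of total τ give every directed cycle weight at least 1, then O(τ log τ log log τ) vertices meet all cycles, with the logarithms read as at least 1. If the shortest cycle has length r, we can give each vertex weight 1/r. It follows that r ≤ G.

Let (k₁,S₁),…,(k_r,S_r) be a shortest cycle, with indices taken modulo r. The kᵢ are distinct, because a repetition would permit a shortcut.

*Misplaced profiles.* Refine the utility function to a strict order on {1,2}^m. For each i, divide this set into subcubes by fixing the coordinates outside Sᵢ. Call a profile *misplaced for i* if it is good on kᵢ but in the lower half of its subcube, or bad on kᵢ but in the upper half.

Within a subcube, the same fraction β of the good and of the bad profiles is misplaced. The second check then fails with probability at least β². Hence the overall fraction misplaced for i is Eβ ≤ (Eβ²)^{1/2} < α.

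Draw a uniform profile w, and consider the at most r⁴ profiles obtained by changing at most four of k₁,…,k_r. The probability that one of them is misplaced for some i is less than r⁵α ≤ 1/4. We can therefore choose w so that none is misplaced, k₁ is good, and k_r is bad.

*A preference cycle.* Let move i change kᵢ from good to bad and k_{i+1} from bad to good. It stays within a subcube for i. If neither endpoint is misplaced, it moves strictly down the order.

We perform each move once, starting from w. Attribute kᵢ is affected only by moves i − 1 and i. So move i must come first if kᵢ is good in w, and move i − 1 must come first otherwise. Cut the sequence 1,…,r − 1 immediately before each i for which kᵢ is bad. Perform the pieces from left to right, each in decreasing order, and perform move r last. This meets all the requirements.

At every stage, the completed moves form at most two intervals. The current profile therefore differs from w on at most four of the kᵢ. Every move goes strictly down, yet the last returns to w, a contradiction. □

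### Proof of Proposition 1

If → and σ are coherent, then ⇒ equals → and no check fails. Assume from now on that every ranking leaves probability at least δ unexplained.

*(1) Collisions.* Let Y be a random subset of U, with φ(v) = Pr(v ∈ Y). Let λ be a measure on U of total mass at most 1. Independently draw a copies of Y and a elements from λ, where the missing mass yields no element. A *collision* occurs if a drawn element lies in a drawn set.

(a) If λ{v : φ(v) ≥ 1/a} ≥ 1/a, a collision has probability at least (1 − 1/e)² > 1/3.

(b) If φ ≤ 1/a everywhere, λ(Y) ≤ β always, and p = Eλ(Y) > 0, then

$$\Pr(\text{no collision})\le\frac{2+a\beta}{a^2p}.$$

For (a), first draw an element with φ ≥ 1/a, and then a set containing it. For (b), the number of collisions has mean a²p and variance at most

$$a^2p+a^3E[\lambda(Y)^2]+a^3\sum_v\lambda(v)\varphi(v)^2\le a^2p\,(2+a\beta).$$

Chebyshev's inequality gives the bound.

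*(2) The partition.* Let ω(v) be the probability that v is the winner of a random list. Let ν(v) be the probability that v is the second component of a probe. Pivots are drawn from μ(v) = 1/(2N) + ν(v)/2. Scale 0 returns the winner, so ω ≤ (T + 1)ν ≤ 2(T + 1)μ.

Consider a nonpivot cell W. Let P consist of those v ∈ W for which μ{z ∈ W : v → z} > 7μ(W)/8. Each v ∈ P satisfies

$$\mu(v)+\mu\{z\in P:z\to v\}<\mu(W)/8 .$$

Multiplying by μ(v) and summing gives μ(P)²/2 ≤ μ(P)μ(W)/8, so μ(P) ≤ μ(W)/4. The same holds with the arrows reversed. Thus, with probability at least 1/2, a split is *balanced*: both outer cells have mass at most 7μ(W)/8. This is the usual analysis of quicksort on a tournament (cf. Ailon and Mohri 2010).

Every element has mass at least 1/(2N), so its cell can undergo only O(log N) balanced splits. Also, while its cell is a nonpivot cell of mass above γ, each draw produces a balanced split of that cell with probability at least γ/2. Take γ = C₀ ln N/a, with C₀ a large absolute constant. Chernoff bounds and a union bound over the elements show that, with probability at least 1/2,

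- every element can be located with O(log N) operations, and
- every nonpivot cell has μ-mass at most γ.

Fix such a partition, and take C large relative to C₀. We show that the remaining steps reject with probability at least 1/12.

*(3) Exposed elements.* Call j *exposed* in S if S holds j, j ≠ σ(S), and the pairing checks for (S,j) reject with probability at least 1/4. Let X₁ be the set of elements that are exposed in a random list with probability at least 1/a. If ω(X₁) ≥ 1/a, then (1a) gives the required rejection probability.

Otherwise, put

$$X=X_1\cup\{v:\omega(v)<\delta/(8N)\}.$$

Then ω(X) ≤ δ/4.

Suppose that, with probability at least δ/4, a list has an exposed element outside X. Let Y contain one such element, or be empty if there is none. Let λ give mass β = δ/(8N) to each element outside X. Because λ ≤ ω, collisions under ω are at least as likely as under λ. By (1b), the probability of no collision is at most

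$$\frac{64N}{\delta^2a^2}+\frac4{\delta a}\le\frac12 .$$

The pairing step then rejects with probability at least 1/8. We may therefore assume that such lists have probability less than δ/4.

*(4) Frequent witnesses.* Let H be the set of elements z that complete a triangle with a random probe with probability at least 1/a. If |H| ≥ N/a, then (1a), with λ uniform, shows that the triangle step rejects with probability at least 1/3.

Otherwise, ν(H) ≤ 2γN/a, because members of H lie in nonpivot cells. Call a list *atypical* if, at some scale, its thinning A satisfies Pr(σ(A) ∈ H) > 1/8. The probability of an atypical list is at most

$$8(T+1)\,\nu(H)\le\frac{16(T+1)C_0N\ln N}{a^2}\le\frac\delta4 .$$

*(5) A ranking.* Rank U∖X by cell, and within a cell by increasing

$$R(v)=|\{z\notin H:z\Rightarrow v\}|,$$

breaking ties arbitrarily. This ranking leaves probability at least δ unexplained. Discard the lists that have a winner in X, have an exposed element outside X, or are atypical. Unexplained lists of probability at least δ/4 remain.

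Fix one of them, S, with winner s. It holds an unexposed element j ∉ X that is ranked before s, where ⊥ counts as last. Because j is unexposed, s ≠ ⊥, the two elements share a cell, and s ⇒ j. It also follows that R(j) ≤ R(s), and that the check at each scale rejects with probability less than 1/4.

Write B = B(s,j) and Z = {z : j ⇒ z ⇒ s}. Counting the contribution of each element gives R(j) − R(s) = |B∖H| − |Z∖H|. Hence

$$|Z\setminus H|\ge|B\setminus H|.\tag{A1}$$

*(6) The scale of j.* Let pₜ = Pr(σ(A ∪ j) = j), where A is a thinning of S at scale t. At scale T, the list A∖j is empty with probability at least 1/2. The selector then returns j or ⊥, and ⊥ causes rejection. So p_T > 1/4.

Let t ≥ 1 be the least scale with pₜ ≥ 1/4. We claim that

$$|B\setminus H|\ge 2^{t-3}.\tag{A2}$$

The list is not atypical, so scale 0 shows that s ∉ H. This proves (A2) for t = 1.

For t ≥ 2, thin at scale t − 1. With probability more than 1/2, the selector does not return j and the check passes. In that event, σ(A∖j) ∈ B. Now A∖j is distributed as A conditioned on omitting j, an event of probability at least 1/2. Thus σ(A∖j) ∈ H with probability at most 1/4. So A holds a member of B∖H with probability at least 1/4. This probability is at most |B∖H|·2^{−(t−1)}, which proves (A2).

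*(7) Finding a triangle.* For a probe (s,e), let Y = {z ∉ H : s ⇒ e ⇒ z ⇒ s}, and let λ be uniform. Then φ < 1/a by the definition of H. Also λ(Y) ≤ 2γ, because Y lies in a nonpivot cell.

Given one of the remaining lists, the probe uses its scale t with probability 1/(T + 1). It then returns j with probability 2^{−t}pₜ. By (A1) and (A2), the conditional expectation of λ(Y) is at least

$$\frac1{T+1}\cdot\frac{2^{-t}}4\cdot\frac{2^{t-3}}N=\frac1{32(T+1)N}.$$

Hence p ≥ δ/(128(T + 1)N). By (1b), the triangle step fails to reject with probability at most

$$\frac{128(T+1)N\,(2+2C_0\ln N)}{\delta a^2}\le\frac12 .$$

In every case, the rejection probability is at least 1/12.

*(8) Cost.* Building the partition and locating the drawn elements take O(a log N) operations. The expected number of same-cell pairs examined in the pairing step is at most 2a²(T + 1)γ = O(a log²N). Each takes O(log²N) operations. The triangle step examines O(a²γ) triples in expectation. Given the partition, the expected cost is therefore O(a log⁴N).

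Stop and accept if the cost exceeds a large constant multiple of this bound. By Markov's inequality, the conditional rejection probability remains at least 1/24. The unconditional probability is at least 1/48. A constant number of independent runs completes the proof. □

### Proof of Theorem 4

Put δ = ε/(2L). Generate O(1/δ) lists, and reject if any is flagged. Then apply Proposition 1 to freshly generated lists, with N = mL. By Lemma 1, a consumer in the model is never rejected.

If d ≥ ε, then either flags have probability at least δ, or every ranking leaves probability at least δ unexplained. In either case, the test rejects with probability at least 2/3.

Each operation costs O(L² + log m). Once σ returns a step, the classes of its attribute are known, so finding that step in another list requires no questions. The cost bound follows. □

### Proof of Theorem 5

As in the lower bound of Chen et al. (2024) for linear orders, we hide short cycles. We must also control questions that involve many attributes.

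Let n = ⌊m/6⌋. Choose 3n attributes at random, and divide them at random into triples numbered 1,…,n. Call the other attributes *guards*.

The consumer prefers level 2 on whichever attribute decides. If two profiles differ on a guard, the lowest-numbered such guard decides. Otherwise, the first triple on which they differ decides. We consider two cases.

- In case I, each triple has a uniformly random linear order. The consumer follows a standard lexicographic rule.
- In case II, each triple has a uniformly random cyclic orientation, which selects the deciding attribute when exactly two members differ. When one or three members differ, the lowest-numbered differing member decides.

Let eᵢ have level 2 on attribute i and level 1 elsewhere. In both cases, D chooses a triple uniformly, then an ordered pair (i,j) of distinct members uniformly, and returns (eᵢ,eⱼ). Every rule in the four models is transitive, so d ≥ 1/3 in case II.

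Consider a procedure of cost q. Fix its random choices, and give it q draws in advance. We may assume that it never compares identical profiles. Call an attribute *sampled* if it is one of the two varying attributes in a draw. Call a question *unguarded* if its profiles differ on no guard. Call an unsampled attribute *reached* if it varies in an unguarded question. Put b = 2q + 7.

*Few attributes are reached.* Given the draws, there are at most 2^q answer sequences, and 2^q subsets of the questions for each. These determine at most 4^q unions of sets of varying attributes. The guards form a uniform subset of the unsampled attributes and number at least m/2. A fixed set of at least b unsampled attributes therefore contains no guard with probability at most 2^{−b}. So b or more attributes are reached with probability at most 4^q2^{−b} = 1/128.

*The cases can be coupled.* Use the same guards, triples, and draws in both cases. Except with probability q²/n, the draws come from different triples. The deciding member of each sampled pair is then an independent fair coin in both cases, and we use the same coins.

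The answers agree until a reached attribute shares its triple with a sampled or previously reached attribute. Reveal the guards, the coins, and the triple numbers of the sampled attributes. Reveal the triple number of each other attribute, one at a time, as it is reached. Until a triple is shared, this information determines all answers. Each newly reached attribute is therefore uniform over the unfilled places in the triples. The probability of sharing a triple among the first b reached attributes is at most

$$\frac{2b(q+b)}{3n-2q-b}.$$

If q ≤ c√m for a small constant c > 0, and m is large, the three exceptional probabilities sum to less than 1/3. The acceptance probabilities in the two cases then differ by less than 1/3, a contradiction. □

## References

Ailon, N., M. Mohri. 2010. Preference-based learning to rank. *Machine Learning* **80** 189–211.

Bellare, M., D. Coppersmith, J. Håstad, M. Kiwi, M. Sudan. 1996. Linearity testing in characteristic two. *IEEE Trans. Inform. Theory* **42**(6) 1781–1795.

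Birnbaum, M. H., A. R. LaCroix. 2008. Dimension integration: Testing models without trade-offs. *Organ. Behav. Human Decision Processes* **105**(1) 122–133.

Blum, M., M. Luby, R. Rubinfeld. 1993. Self-testing/correcting with applications to numerical problems. *J. Comput. System Sci.* **47**(3) 549–595.

Chen, X., Y. Fei, S. Patel. 2024. Distribution-free testing of decision lists with a sublinear number of queries. *Proc. 56th ACM Sympos. Theory Comput.*

Dolev, E., D. Ron. 2011. Distribution-free testing for monomials with a sublinear number of queries. *Theory Comput.* **7** 155–176.

Fishburn, P. C. 1975. Axioms for lexicographic preferences. *Rev. Econom. Stud.* **42**(3) 415–419.

Goldreich, O., S. Goldwasser, D. Ron. 1998. Property testing and its connection to learning and approximation. *J. ACM* **45**(4) 653–750.

Halevy, S., E. Kushilevitz. 2007. Distribution-free property-testing. *SIAM J. Comput.* **37**(4) 1107–1138.

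Kohli, R., K. Jedidi. 2007. Representation and inference of lexicographic preference models and their variants. *Marketing Sci.* **26**(3) 380–399.

Kohli, R., K. Boughanmi, V. Kohli. 2019. Randomized algorithms for lexicographic inference. *Oper. Res.* **67**(2) 357–375.

Schmitt, M., L. Martignon. 2006. On the complexity of learning lexicographic strategies. *J. Machine Learning Res.* **7** 55–83.

Seymour, P. D. 1995. Packing directed circuits fractionally. *Combinatorica* **15**(2) 281–288.

Tversky, A. 1969. Intransitivity of preferences. *Psych. Rev.* **76**(1) 31–48.

Yee, M., E. Dahan, J. R. Hauser, J. Orlin. 2007. Greedoid-based noncompensatory inference. *Marketing Sci.* **26**(4) 532–549.
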